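# Finding Approximate Local Minima When the Cubic Model Is Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a second-order algorithm that finds an $\varepsilon$-approximate local minimum in $O(\varepsilon^{-3/2})$ expected iterations when smoothness and accuracy are measured in an *arbitrary* norm. The bound does not depend on the dimension. Each iteration takes polynomial time in the $\ell_1$, $\ell_\infty$ and spectral norms, among others. This holds even though, in $\ell_1$, the cubic-regularized model cannot be approximated within a factor $d^{3/2-\delta}$ under the planted clique conjecture. The algorithm avoids the model by taking Gaussian steps that land far outside the region where the model is accurate. In the nuclear norm, by contrast, we show that polynomial-time algorithms need a number of Hessians polynomial in the dimension, under the tensor PCA conjecture.

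# 1 Introduction

Cubic regularization [19] finds an approximate local minimum of a smooth function $f:\mathbb R^d\to\mathbb R$ by repeatedly minimizing the model

$$m(h)\triangleq \nabla f(x)^\top h+\tfrac12h^\top\nabla^2f(x)h+\tfrac L6\|h\|^3. \tag{1.1}$$

Agarwal, Allen-Zhu, Bullins, Hazan and Ma [1] showed that a constant-factor approximation to $\min_h m(h)$, with a few side conditions, preserves the $O(\varepsilon^{-3/2})$ iteration bound. Their algorithm FastCubic computes such an approximation in linear time when the norm is Euclidean.

Many objectives are much smoother in another norm. For example, take $f(x)=\frac1n\sum_i\phi_i(a_i^\top x)$ with features in $[-1,1]$ and $|\phi_i'''|\le1$. Its Hessian is $1$-Lipschitz in $\ell_1$, while its Euclidean constant can be $d^{3/2}$. Since a constant factor is enough, one might hope to use an approximation algorithm for (1.1) in the better norm. In $\ell_1$, however, minimizing (1.1) contains a sparse eigenvector problem, and even polynomial approximation factors appear to be out of reach. This leads to our question.

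> *Approximating the cubic model is sufficient for finding local minima in a dimension-free number of efficient iterations. Is it necessary?*

It is not. It suffices to approximate the operator norm in which the smoothness of the Hessian is stated. This can be a far easier task: in $\ell_1$, it means finding the largest entry of a matrix.

**Theorem** (informal). *In every norm,* GaussEscape *returns an $\varepsilon$-approximate local minimum after $O(\varepsilon^{-3/2})$ gradients and Hessians in expectation. It runs in polynomial time in $\ell_1$, and in the $\ell_p$ and Schatten-$p$ norms for each $2\le p\le\infty$. In the Schatten-$p$ norms with $p<2$, every polynomial-time algorithm needs $d^{\Omega(1)}$ queries, unless the tensor PCA conjecture fails.*

The full statements are in Section 2. The algorithm also returns a positive semidefinite (PSD) matrix close to the final Hessian. In particular:

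**Corollary 1.1.** *Suppose all third partial derivatives of $f$ are bounded by $L$, and $f(x_0)-\inf f\le D$. After $O(1+D\sqrt L/\varepsilon^{3/2})$ polynomial-time iterations in expectation,* GaussEscape *returns a point $x$ and a matrix $\mathbf P\succeq0$ with*

$$\|\nabla f(x)\|_\infty\le\varepsilon\quad\text{and}\quad\max_{i,j}\big|\nabla^2f(x)_{ij}-\mathbf P_{ij}\big|\le\sqrt{L\varepsilon}.$$

| Method | Iterations | Hessian-vector products | Polynomial time |
|---|---|---|---|
| Euclidean cubic regularization [19] | $O(d^3/\varepsilon^{3/2})$ | $O(d^4/\varepsilon^{3/2})$ | yes |
| FastCubic [1] | $O(d^3/\varepsilon^{3/2})$ | $\tilde O(d^{7/2}/\varepsilon^{7/4})$ | yes |
| solving (1.1) in $\ell_1$ | $O(1/\varepsilon^{3/2})$ | $O(d/\varepsilon^{3/2})$ | no, under planted clique |
| **this paper** | $O(1/\varepsilon^{3/2})$ | $O(d/\varepsilon^{3/2})$ | **yes** |

Table 1: Approximate local minima in $\ell_1$, with $D$ and the $\ell_1$ smoothness parameters held constant. The first two rows use the induced Euclidean parameters and accuracy $\varepsilon/d^{3/2}$.

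Our algorithm forms the Hessian, so unlike FastCubic it does not run in linear time. Our two hardness results are conditional, and we do not settle polynomial-time solvability in $\ell_p$ for $1<p<2$.

## 1.1 Related work

**Local Minima in the Euclidean Norm.** The rate $\tilde O(\varepsilon^{-7/4})$ with Hessian-vector products is due to [1] and to Carmon *et al.* [8]. Matching lower bounds are now known for deterministic [24] and randomized [23] first-order algorithms. Zhou [25] extends them to Hessian-vector products and to finite sums under averaged smoothness. With full Hessians, $\varepsilon^{-3/2}$ is optimal [9]. Gratton and Toint [12] obtain this rate for critical points in general norms.

**Quadratic Optimization in Other Norms.** When the gradient vanishes, (1.1) amounts to minimizing a quadratic form over the unit ball. Semidefinite relaxation followed by Gaussian rounding is the standard approach to this problem [18, 10]. On the cube it loses a factor $O(\log d)$, and a constant factor is quasi-NP-hard [3]. Bhattiprolu, Lee and Naor [6] develop a general theory of quadratic and bilinear maximization, in which the loss for quadratic forms is governed by the type-2 constant of the norm.

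These methods already approximate the most negative curvature within a constant factor in $\ell_p$ and Schatten-$p$ for $2\le p<\infty$. Our contribution concerns norms with unbounded type-2 constant. The extreme case is $\ell_1$, where that constant is $\sqrt d$.

**Ideas We Borrow.** In $\ell_1$, our semidefinite program is a variant of the sparse PCA relaxation of d'Aspremont *et al.* [11]. Random walks whose covariance is chosen by a semidefinite program come from Bansal's work on discrepancy [4]. The balancing of two errors in Section 5 is that of the classical Landau–Kolmogorov inequalities. Section 6 is a routine adaptation of planted clique reductions for sparse PCA [5]. Section 7 reveals hidden blocks one at a time, following Nemirovski [17].

## 1.2 Our Techniques

The *first observation* is that the gradient condition never requires solving a non-convex problem. In any norm, convex duality gives either a short Newton step with small residual or a short step that decreases $f$. All the difficulty lies in negative curvature.

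The *second observation* is that the search for a direction of negative curvature relaxes to a convex search for a covariance $\Sigma$ with $\langle\nabla^2f(x),\Sigma\rangle<0$. The natural size of $\Sigma$ is the dual $\|\Sigma\|_\pi$ of the operator norm. This relaxation cannot be rounded to a good direction. A sample $\xi\sim\mathcal N(0,\Sigma)$ may be longer than $\|\Sigma\|_\pi^{1/2}$ by a power of $d$, and then $m(\xi)$ is large and positive.

The *third observation*, which is the main one, is that we can take the step anyway. We prove that the *expected* Taylor remainder is at most $\frac23L\|\Sigma\|_\pi^{3/2}$, however long $\xi$ is. Thus the function decreases by a constant fraction of what the relaxation promises, and the integrality gap never enters the analysis.

The *fourth observation* gives the lower bound. Given a matrix, we build a function whose approximate local minima reveal whether the matrix has large operator norm. In the nuclear norm, this detects a spike in a random tensor.

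# 2 Preliminaries and Main Theorem

Throughout, $\|\cdot\|$ is a norm on $\mathbb R^d$, $\|\cdot\|_*$ is its dual, and $\|\cdot\|_2$ is the Euclidean norm. For symmetric matrices we write $\langle\mathbf M,\Sigma\rangle=\operatorname{tr}(\mathbf M\Sigma)$ and

$$\|\mathbf M\|_{\rm op}\triangleq\max_{\|u\|,\|v\|\le1}u^\top\mathbf Mv,\qquad \|\Sigma\|_\pi\triangleq\max_{\|\mathbf M\|_{\rm op}\le1}\langle\mathbf M,\Sigma\rangle.$$

In $\ell_1$ these are $\max_{ij}|\mathbf M_{ij}|$ and $\sum_{ij}|\Sigma_{ij}|$. By the bipolar theorem, the unit ball of $\|\cdot\|_\pi$ is the convex hull of the matrices $\frac12(uv^\top+vu^\top)$ with $\|u\|,\|v\|\le1$. Hence every symmetric $\Sigma$ is a finite sum

$$\Sigma=\sum_j\lambda_j\frac{u_jv_j^\top+v_ju_j^\top}{2},\qquad\lambda_j\ge0,\quad\sum_j\lambda_j=\|\Sigma\|_\pi,\quad\|u_j\|,\|v_j\|\le1. \tag{2.1}$$

We assume that $f$ is twice continuously differentiable and that

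$$\forall x,y:\quad\|\nabla^2f(x)-\nabla^2f(y)\|_{\rm op}\le L\|x-y\|. \tag{2.2}$$

Taylor's theorem then gives

$$f(x+h)-f(x)\le m(h),\qquad\|\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h\|_*\le\tfrac L2\|h\|^2. \tag{2.3}$$

Running times count real arithmetic operations, including roots, logarithms and Gaussian samples.

**Definition 2.1.** *A point $x$ is an $\varepsilon$-approximate local minimum if*

$$\|\nabla f(x)\|_*\le\varepsilon\quad\text{and}\quad v^\top\nabla^2f(x)v\ge-\sqrt{L\varepsilon}\,\|v\|^2\ \text{ for all }v.$$

*A certificate for $x$ is a matrix $\mathbf P\succeq0$ with $\|\nabla^2f(x)-\mathbf P\|_{\rm op}\le\sqrt{L\varepsilon}$.*

A certificate implies the curvature condition. The converse holds in the Euclidean norm, but it fails by a power of $d$ in $\ell_1$ (Remark 6.1).

**Definition 2.2.** *A norm $\nu$ on symmetric matrices is an $\alpha$-proxy if $\nu(\mathbf M)\le\|\mathbf M\|_{\rm op}\le\alpha\,\nu(\mathbf M)$ for all $\mathbf M$. It is efficient if $\nu$ and $\|\cdot\|$ can be evaluated to any precision in polynomial time, and $\|\cdot\|$ is within a factor $\mathrm{poly}(d)$ of $\|\cdot\|_2$.*

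The operator norm is always a $1$-proxy, though not necessarily an efficient one. The dual $\nu^*$ of any proxy satisfies $\nu^*(\Sigma)\ge\|\Sigma\|_\pi$.

## 2.1 Main Results

> **Theorem 1.** *Let $f$ satisfy (2.2), let $f(x_0)-\inf f\le D$, and let $\nu$ be an $\alpha$-proxy.* GaussEscape *(Algorithm 1) outputs an $\varepsilon$-approximate local minimum together with a certificate. Its expected number of iterations is at most*
> $$1+648\,\alpha^3\cdot\frac{D\sqrt L}{\varepsilon^{3/2}}.$$
> *Each iteration uses one gradient and one Hessian, and takes polynomial time if $\nu$ is efficient.*

The output is always correct, and only the running time is random. For constant $\alpha$, the bound is optimal in every norm of large enough dimension (Appendix B). The following proxies come from known inequalities, as we explain in Appendix A.

**Proposition 2.3.** *Efficient $\alpha$-proxies exist with*

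- *$\alpha=1$ for $\ell_1$ and for the group norm $\sum_b\|x_b\|_2$ over disjoint blocks;*
- *$\alpha=O(1)$ for $\ell_p$ with $2\le p\le\infty$, and for the spectral norm;*
- *$\alpha=O(p)$ for the Schatten-$p$ norm with $2\le p<\infty$.*

**Two Known Conjectures.** Our negative results use the following standard assumptions; see [5, 7, 14, 15]. To *distinguish* two distributions means to do so in randomized polynomial time with constant advantage.

**Conjecture 2.4** (planted clique). *For every fixed $\delta\in(0,1/2)$, one cannot distinguish the random graph $G(d,1/2)$ from the same graph with a clique planted on $\lfloor d^{1/2-\delta}\rfloor$ random vertices.*

**Conjecture 2.5** (tensor PCA). *Fix $k\ge3$ and $\delta>0$, and let $\mu\le n_0^{k/4-\delta}$. Let $\mathbf T\in(\mathbb R^{n_0})^{\otimes k}$ have independent standard Gaussian entries. One cannot distinguish $\mathbf T$ from $\mathbf T+\mu\,u_1\otimes\cdots\otimes u_k$, where the $u_i$ are independent uniform unit vectors.*

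> **Theorem 2.** *Under Conjecture 2.4, for every fixed $\delta>0$, no randomized polynomial-time algorithm approximates the minimum of the $\ell_1$ cubic model (1.1) within a factor $d^{3/2-\delta}$.*

> **Theorem 3.** *There are absolute constants $L_0,\varepsilon_0>0$ for which the following holds under Conjecture 2.5. Fix $1\le p<2$ and $0<c<\frac1{28}(\frac2p-1)$. Consider functions on $n\times n$ matrices with the Schatten-$p$ norm that satisfy (2.2) with $L=L_0$, as well as $\|\nabla^2f\|_{\rm op}\le L_0$ and $f(0)-\inf f\le2$.*
>
> *No randomized polynomial-time algorithm finds an $\varepsilon_0$-approximate local minimum of every such function with probability $2/3$ using fewer than $n^c$ queries to $(f,\nabla f,\nabla^2f)$.*

With unlimited computation, Theorem 1 solves the problem of Theorem 3 with $O(1)$ queries. So in the nuclear norm ($p=1$), the number of Hessians needed depends on how much time is spent between them.

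# 3 Our Gaussian Escape Algorithm

The algorithm is built on two pairs of dual convex programs.

**Lemma 3.1.** *For every vector $g$, symmetric matrix $\mathbf H$ and $r>0$,*

$$\min_{\|h\|\le r}\|g+\mathbf Hh\|_*=\max_{\|w\|\le1}\big\{-g^\top w-r\|\mathbf Hw\|_*\big\}, \tag{3.1}$$

$$\min_{\mathbf P\succeq0}\nu(\mathbf H-\mathbf P)=\max_{\Sigma\succeq0,\ \nu^*(\Sigma)\le1}-\langle\mathbf H,\Sigma\rangle. \tag{3.2}$$

*Proof.* Write $\|g+\mathbf Hh\|_*=\max_{\|w\|\le1}-w^\top(g+\mathbf Hh)$ and $\nu(\mathbf H-\mathbf P)=\max_{\nu^*(\Sigma)\le1}\langle\mathbf P-\mathbf H,\Sigma\rangle$. Both maxima range over compact convex sets, so the minimax theorem applies. The minimum of $-w^\top\mathbf Hh$ over $\|h\|\le r$ is $-r\|\mathbf Hw\|_*$. The infimum of $\langle\mathbf P,\Sigma\rangle$ over $\mathbf P\succeq0$ is $0$ if $\Sigma\succeq0$, and $-\infty$ otherwise. □

---
**Algorithm 1** GaussEscape$(f,x_0,\varepsilon,L,\nu,\alpha)$

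1. Set $r\leftarrow\frac1{2\alpha}\sqrt{\varepsilon/L}$, $\ \beta\leftarrow\frac{1}{3\alpha}\sqrt{L\varepsilon}$ and $s\leftarrow\frac\beta{2L}$. For $t=0,1,\dots$, repeat Lines 2–6.
2. Set $g\leftarrow\nabla f(x_t)$ and $\mathbf H\leftarrow\nabla^2f(x_t)$.
3. Find feasible $h$ and $w$ for (3.1), each with value within $\varepsilon/8$ of the optimum.
4. Find feasible $\mathbf P$ and $\Sigma$ for (3.2), each with value within $\beta/4$ of the optimum.
5. **If** $-g^\top w-r\|\mathbf Hw\|_*\ge\varepsilon/2$, set $x_{t+1}\leftarrow x_t+rw$. **Else if** $-\langle\mathbf H,\Sigma\rangle\ge\beta$, draw $x_{t+1}\sim\mathcal N(x_t,s^2\Sigma)$.
6. **If** neither test passed, **return** $(x_t+h,\mathbf P)$.
---

In $\ell_1$, Line 3 solves linear programs and Line 4 solves semidefinite programs. The Gaussian step is controlled by the following inequality.

> **Theorem 4** (Guarantee of a Gaussian step). *Let $f$ satisfy (2.2) in any norm. For every $x$, every $\Sigma\succeq0$ and $\xi\sim\mathcal N(0,\Sigma)$,*
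> $$\Big|\,\mathbb Ef(x+\xi)-f(x)-\tfrac12\langle\nabla^2f(x),\Sigma\rangle\Big|\le\tfrac23L\,\|\Sigma\|_\pi^{3/2}.$$

Averaging Taylor's theorem would give $\frac L6\mathbb E\|\xi\|^3$ on the right. In $\ell_1$ with $\Sigma=\mathbf I/d$, that is $\Theta(Ld^{3/2})$, whereas Theorem 4 gives $\frac23L$.

**Roadmap.** Section 4 derives Theorem 1 from Theorem 4, and Section 5 proves Theorem 4. Sections 6 and 7 prove Theorems 2 and 3.

# 4 Theorem 4 implies Theorem 1

*Proof of Theorem 1 from Theorem 4.* Suppose first that the algorithm returns. Both tests failed, so the optimum of (3.1) is at most $5\varepsilon/8$ and that of (3.2) is at most $5\beta/4$. Therefore $\|g+\mathbf Hh\|_*\le3\varepsilon/4$ and $\nu(\mathbf H-\mathbf P)\le3\beta/2$. By (2.3) and $Lr^2\le\varepsilon/4$,

$$\|\nabla f(x_t+h)\|_*\le\tfrac{3\varepsilon}4+\tfrac L2r^2\le\varepsilon.$$

By Definition 2.2 and (2.2),

$$\|\nabla^2f(x_t+h)-\mathbf P\|_{\rm op}\le\alpha\,\nu\big(\nabla^2f(x_t+h)-\mathbf P\big)\le\alpha\big(Lr+\tfrac32\beta\big)=\sqrt{L\varepsilon}.$$

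Thus the output is correct.

We next bound the progress of the other iterations. If the first test passes, then (2.3) and $w^\top\mathbf Hw\le\|\mathbf Hw\|_*$ give

$$f(x_{t+1})-f(x_t)\le r\big(g^\top w+r\|\mathbf Hw\|_*\big)+\frac{Lr^3}6\le-\frac{r\varepsilon}2+\frac{r\varepsilon}{24}\le-\frac{\varepsilon^{3/2}}{6\alpha\sqrt L}.$$

If the Gaussian step is taken, then $\|s^2\Sigma\|_\pi\le s^2\nu^*(\Sigma)\le s^2$. Conditionally on the past, Theorem 4 gives

$$\mathbb Ef(x_{t+1})-f(x_t)\le-\frac{s^2\beta}2+\frac{2Ls^3}3=-\frac{\beta^3}{24L^2}=-\frac{\varepsilon^{3/2}}{648\,\alpha^3\sqrt L}. \tag{4.1}$$

Let $\tau$ be the number of iterations that do not return. Each of them decreases $f$ in conditional expectation by at least the amount in (4.1). So for every integer $k$,

$$\frac{\varepsilon^{3/2}}{648\,\alpha^3\sqrt L}\cdot\mathbb E\min\{\tau,k\}\le f(x_0)-\mathbb Ef(x_{\min\{\tau,k\}})\le D.$$

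Letting $k\to\infty$ proves the iteration bound.

Finally, suppose $\nu$ is efficient. The ellipsoid method evaluates the dual of an efficiently computable norm. It also minimizes an efficiently computable convex function over a convex body with a membership oracle and known inner and outer balls [13]. Its running time is polynomial in the dimension and in the logarithms of the data and the accuracy. All four programs in Lines 3 and 4 have this form, since in (3.2) we may impose $\nu(\mathbf P)\le2\nu(\mathbf H)+1$. □

# 5 Proof of Theorem 4

We may assume $\Sigma\ne0$. Put $\sigma\triangleq\|\Sigma\|_\pi^{1/2}$ and fix a decomposition (2.1). For $t\ge0$ and $\eta>0$, define three operators on functions:

$$\mathcal G_t\phi(y)\triangleq\mathbb E\,\phi(y+\sqrt t\,\xi),\qquad\mathcal D\phi(y)\triangleq\langle\nabla^2\phi(y),\Sigma\rangle=\sum_j\lambda_j\,u_j^\top\nabla^2\phi(y)v_j,$$

$$\mathcal D_\eta\phi(y)\triangleq\frac1{\eta^2}\sum_j\lambda_j\sum_{a,b\in\{-1,1\}}ab\;\phi\Big(y+\frac\eta2(au_j+bv_j)\Big).$$

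The operator $\mathcal D_\eta$ is a finite-difference version of $\mathcal D$ that uses only *short* displacements. It is a finite combination of translations, so it commutes with $\mathcal G_t$.

By (2.2), $f$ and its first two derivatives grow at most polynomially. Differentiating in $t$ and applying Gaussian integration by parts therefore gives the heat equation

$$\mathcal G_tf-f=\frac12\int_0^t\mathcal G_\tau\mathcal Df\,d\tau. \tag{5.1}$$

**Claim 5.1.** *$|\mathcal Df-\mathcal D_\eta f|\le L\sigma^2\eta/2$ everywhere.*

*Proof.* By the fundamental theorem of calculus in two variables, the $j$-th term of $\mathcal D_\eta f(y)$ is $\lambda_j$ times the average of $u_j^\top\nabla^2f(y+au_j+bv_j)v_j$ over $(a,b)\in[-\frac\eta2,\frac\eta2]^2$. By (2.2), this integrand differs from $u_j^\top\nabla^2f(y)v_j$ by at most $L(|a|+|b|)$. The average of that bound is $L\eta/2$, and $\sum_j\lambda_j=\sigma^2$. □

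**Claim 5.2.** *$|\mathcal D_\eta(\mathcal G_tf-f)|\le tL\sigma^4/\eta$ everywhere.*

*Proof.* By (2.2) and the definition of $\|\cdot\|_\pi$, the function $\mathcal Df$ is $L\sigma^2$-Lipschitz. Averaging over translations preserves this property. So by (5.1), the function $\phi=\mathcal G_tf-f$ is $K$-Lipschitz with $K=tL\sigma^2/2$.

In each inner sum of $\mathcal D_\eta\phi$, pair the two terms with the same $a$. They have opposite signs and their arguments differ by $\eta v_j$. Hence each inner sum is at most $2K\eta$ in absolute value, and $|\mathcal D_\eta\phi|\le2K\sigma^2/\eta$. □

A general Lipschitz function can change a great deal under $\mathcal G_t$, because $\xi$ is long. The next lemma shows that $\mathcal Df$ cannot.

**Main Lemma 1.** *$|\mathcal G_t\mathcal Df-\mathcal Df|\le2L\sigma^3\sqrt t$ everywhere.*

*Proof.* For $t>0$ we have

$$\begin{aligned}|\mathcal G_t\mathcal Df-\mathcal Df|&\overset{①}{=}\big|\mathcal G_t(\mathcal Df-\mathcal D_\eta f)+\mathcal D_\eta(\mathcal G_tf-f)+(\mathcal D_\eta f-\mathcal Df)\big|\\&\overset{②}{\le}L\sigma^2\eta+\frac{tL\sigma^4}\eta.\end{aligned}$$

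Above, ① uses $\mathcal G_t\mathcal D_\eta=\mathcal D_\eta\mathcal G_t$, and ② uses Claim 5.1 twice and Claim 5.2 once. Now choose $\eta=\sigma\sqrt t$. □

*Proof of Theorem 4.* By (5.1) and Main Lemma 1,

$$\Big|\mathcal G_1f-f-\tfrac12\mathcal Df\Big|\le\frac12\int_0^1|\mathcal G_t\mathcal Df-\mathcal Df|\,dt\le L\sigma^3\int_0^1\sqrt t\,dt=\tfrac23L\sigma^3.\qquad\square$$

We record a consequence that involves no algorithm.

**Corollary 5.3.** *In every norm, if $f$ satisfies (2.2) and is bounded below, then for every $x$,*

$$\min_{\mathbf P\succeq0}\|\nabla^2f(x)-\mathbf P\|_{\rm op}^3\le24L^2\big(f(x)-\inf f\big).$$

*Proof.* Let $\beta$ be the distance from $\nabla^2f(x)$ to the PSD cone. Take an optimal $\Sigma$ in (3.2) with $\nu=\|\cdot\|_{\rm op}$. As in (4.1), a Gaussian step with $s=\beta/(2L)$ decreases $f$ by at least $\beta^3/(24L^2)$ in expectation. □

# 6 Hardness of the Cubic Model in $\ell_1$

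*Proof of Theorem 2.* We may assume $\delta<1$. Let $k=\lfloor d^{1/2-\delta/4}\rfloor$. Given a graph, let $\mathbf A$ have zero diagonal, entries $+1$ on edges, and entries $-1$ on non-edges. Consider the model with zero gradient, $L=1$, and Hessian

$$\mathbf H\triangleq\tfrac k2\mathbf I-\mathbf A.$$

Let $\omega\triangleq\max_{\|v\|_1\le1}-v^\top\mathbf Hv$. Optimizing over the length of $h$ gives $\min_hm(h)=-\frac23\omega^3$.

If the graph has a $k$-clique, let $v$ be its indicator vector divided by $k$. Then $v^\top\mathbf Hv=-\frac12+\frac1k$, so $\omega\ge\frac14$ for large $d$.

Now let the graph be $G(d,1/2)$, and fix an integer $1\le b\le d$. With probability $1-o(1)$, every submatrix of $\mathbf A$ with at most $b$ rows and $b$ columns has spectral norm at most $C\sqrt{b\log d}$, for an absolute constant $C$. This follows from Hoeffding's inequality and a union bound over the at most $(9d)^{2b}$ pairs of points in $\frac14$-nets of the $b$-sparse unit vectors.

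Given $v$, sort its coordinates by decreasing magnitude and split it into blocks $v_1,v_2,\dots$ of size $b$. Since $\|v_{i+1}\|_2\le\|v_i\|_1/\sqrt b$, we have $\sum_i\|v_i\|_2\le\|v\|_2+\|v\|_1/\sqrt b$. Hence

$$v^\top\mathbf Av\le C\sqrt{b\log d}\,\Big(\sum_i\|v_i\|_2\Big)^2\le2C\sqrt{b\log d}\,\Big(\|v\|_2^2+\frac{\|v\|_1^2}b\Big).$$

Choose $b=\lfloor k^2/(16C^2\log d)\rfloor$, so that $2C\sqrt{b\log d}\le k/2$. Then $\omega\le k/(2b)=O(\log d/k)$.

The minima of the model in the two cases differ by a factor $\Omega(k^3/\log^3d)$, which exceeds $d^{3/2-\delta}$ for large $d$. An approximation algorithm would therefore distinguish the two cases. □

**Remark 6.1.** The graph *without* a clique shows how much the model can miss. With high probability $\mathbf A$ has spectral norm at most $3\sqrt d$, so $\Sigma_0=\mathbf I+\mathbf A/(3\sqrt d)$ is PSD. Both $\|\Sigma_0\|_\pi$ and $-\langle\mathbf H,\Sigma_0\rangle$ equal $(\frac13+o(1))d^{3/2}$. So $\mathbf H$ is at distance at least $1-o(1)$ from the PSD cone, although $\omega=O(\log d/k)$.

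At a critical point with this Hessian, the model promises a decrease of only $O(\log^3d/k^3)$. The Gaussian step achieves an expected decrease of at least $\frac1{24}-o(1)$. Its expected $\ell_1$ length is $\Theta(d^{1/4})$.

# 7 Hardness of Local Minima in Schatten Norms

We first give a reduction that is valid in every norm. For $\mathbf T\in\mathbb R^{m\times d}$, write $\|\mathbf T\|_{\to2}\triangleq\max_{\|x\|\le1}\|\mathbf Tx\|_2$. Let $\mathbf Z\in\mathbb R^{Nm\times d}$ be a standard Gaussian matrix, with row blocks $\mathbf Z_1,\dots,\mathbf Z_N\in\mathbb R^{m\times d}$. For given $0<b\le B$, consider the event

$$\forall y\in\mathbb R^{Nm}:\quad b\|y\|_2\le\|\mathbf Z^\top y\|_*\le B\|y\|_2. \tag{7.1}$$

**Main Lemma 2.** *There are absolute constants $L_0,\varepsilon_0,C_1$ for which the following holds. Let $N\ge2$, $m\ge N^3$ and $\lambda\ge C_1N^5B^2/b$. Suppose an algorithm solves the problem of Theorem 3 in the norm $\|\cdot\|$ with fewer than $N$ queries. Then there is a test, with polynomial overhead in time, such that*

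(a) *every $\mathbf T$ with $\lambda\le\|\mathbf T\|_{\to2}\le2\lambda$ is accepted with probability at least $\frac23\Pr[(7.1)]$;*

(b) *a standard Gaussian $\mathbf T$ is accepted with probability at most $O(N^2)e^{-\Omega(N)}$.*

## 7.1 A Penalty That Reveals One Block at a Time

Fix a non-increasing, piecewise polynomial $C^3$ function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\tau_j\triangleq1+\frac{j-1}N$. For $z=(z_1,\dots,z_N)\in\mathbb R^{Nm}$ and $k\le N$, define

$$\phi_k(z)\triangleq1-\prod_{j=1}^k\chi\big(2N(\|z_j\|_2^2-\tau_j)\big),\qquad W_k(z)\triangleq\int_1^\infty\phi_k(z/\sqrt t)\,dt,\qquad W\triangleq W_N.$$

Write $a(z)\triangleq\max_j\|z_j\|_2^2$. The integrand vanishes for $t\ge a(z)$, so we may differentiate under the integral. It is piecewise polynomial in $1/t$, with at most $2N$ breakpoints and degree $O(N)$. Hence $W$ and its derivatives can be evaluated in polynomial time. Clearly $W\ge0$ and $W(0)=0$.

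**Lemma 7.1.** *Let $\kappa=1/(5N)$. The following hold, with derivatives measured in the Euclidean norm.*

(a) *$\|\nabla^iW\|\le O(N^{2i})$ everywhere, for $i=2,3$.*

(b) *If $a(z)\ge2$, then $\|\nabla W(z)\|_2\ge1/\sqrt N$.*

(c) *If $\|z_j\|_2^2\le(1+\kappa)\|z_k\|_2^2$ for all $j>k$, then $W$ and $W_k$ have the same value, gradient and Hessian at $z$.*

*Proof.* (a) Each factor in $\phi_N$ lies in $[0,1]$ and vanishes once $\|z_j\|_2^2\ge2$, so its $i$-th derivative is $O(N^i)$. The product rule gives $\|\nabla^i\phi_N\|=O(N^{2i})$. These derivatives vanish at points where $a\notin[1,2]$. Thus only $t\in[a(z)/2,a(z)]$ contributes to $\nabla^iW(z)$, with weight $t^{-i/2}\le1/t$. The integral of $1/t$ over that interval is $\ln2$.

(b) A change of variables gives $W(\theta z)=\theta^2\int_{1/\theta^2}^\infty\phi_N(z/\sqrt t)\,dt$. Differentiating at $\theta=1$ yields

$$\nabla W(z)^\top z=2W(z)+2\phi_N(z).$$

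We have $\phi_N(z/\sqrt t)=1$ for $t\le a(z)/2$. So $\phi_N(z)=1$ and $W(z)\ge a(z)/2-1$, and the right-hand side is at least $a(z)$. Since $\|z\|_2\le\sqrt{Na(z)}$, the claim follows.

(c) Fix $t\ge1$. If $\|z_j\|_2^2/t<\tau_j$ for all $j>k$, then the factors with $j>k$ equal $1$ near $z/\sqrt t$. Otherwise,

$$\frac{\|z_k\|_2^2}t\ge\frac{\tau_{k+1}}{1+\kappa}\ge\tau_{k+1}-2\kappa>\tau_k+\frac1{2N},$$

so the $k$-th factor vanishes near $z/\sqrt t$. In both cases $\phi_N=\phi_k$ near that point. Now differentiate under the integral. □

## 7.2 Proof of Main Lemma 2

Fix a piecewise polynomial $C^3$ function $\psi\ge-2$ that equals $-u$ for $u\in[0,1]$ and is constant on $[2,\infty)$. Given $\mathbf T$, the test draws $\mathbf Z$ and lets $\Gamma$ be $\mathbf T$ stacked on top of $\mathbf Z$. It runs the algorithm, within its time and query limits, on

$$f(x)\triangleq\psi\Big(\frac{\|\Gamma x\|_2^2}{\lambda^2}\Big)+\frac{L_0\lambda}b\,W\Big(\frac{2\sqrt N}\lambda\,\mathbf Zx\Big). \tag{7.2}$$

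It accepts if the algorithm outputs an $x$ with $\|\mathbf Tx\|_2^2>2\|\mathbf Z_Nx\|_2^2$.

*Proof of part (a).* Assume (7.1), so that $\|\mathbf Z\|_{\to2}\le B\le\lambda$ and $\|\Gamma\|_{\to2}\le3\lambda$. Measured in $\|\cdot\|$, the first three derivatives of the first term of (7.2) are then bounded by an absolute constant $C_2$. Set $L_0=C_2+1$ and $\varepsilon_0=1/(4L_0)$.

By Lemma 7.1(a), the $i$-th derivative of the second term, for $i=2,3$, is at most

$$O\Big(\frac\lambda b\Big(\frac{N^{5/2}B}\lambda\Big)^i\Big)\le O\Big(\frac{N^5B^2}{b\lambda}\Big)\le1,$$

provided $C_1$ is large enough. Also $f(0)=0$ and $f\ge-2$. So $f$ belongs to the class in Theorem 3.

Let $x$ be an $\varepsilon_0$-approximate local minimum. We establish two properties of $x$.

- *We have $\|\Gamma x\|_2>\lambda$.* Otherwise the Hessian of the first term is $-2\Gamma^\top\Gamma/\lambda^2$. Choose $v$ with $\|v\|=1$ and $\|\mathbf Tv\|_2\ge\lambda$. Then $v^\top\nabla^2f(x)v\le-2+1<-\sqrt{L_0\varepsilon_0}$, a contradiction.
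- *We have $\|\mathbf Z_jx\|_2^2<\lambda^2/(2N)$ for every $j$.* Otherwise Lemma 7.1(b) applies to the argument of $W$. By (7.1), the gradient of the second term then has dual norm at least $\frac{L_0\lambda}b\cdot\frac{2\sqrt N}\lambda\cdot\frac b{\sqrt N}=2L_0$. Hence $\|\nabla f(x)\|_*\ge2L_0-C_2>\varepsilon_0$, a contradiction.

Together these give $\|\mathbf Tx\|_2^2>\lambda^2/2>N\|\mathbf Z_Nx\|_2^2$, so the test accepts. □

*Proof of part (b).* Write $\mathbf Z_0=\mathbf T$. By rotation invariance, we may generate the blocks as $\mathbf Z_j=\mathbf U_j^\top\Gamma'$. Here $\Gamma'$ is a standard Gaussian $(N+1)m\times d$ matrix, and $(\mathbf U_0,\dots,\mathbf U_N)$ is an independent uniformly random orthogonal matrix, split into blocks of $m$ columns. The first term of (7.2) then depends only on $\Gamma'$.

We may assume that the algorithm makes exactly $N-1$ queries $x_1,\dots,x_{N-1}$ and outputs $x_N$. Consider the modified run in which the $k$-th query is answered with $W_k$ in place of $W$. In this run, $x_k$ is determined by $\Gamma'$, $\mathbf U_1,\dots,\mathbf U_{k-1}$ and the coins of the algorithm.

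Condition on these. For $j\in\{0,k,\dots,N\}$, the columns of $\mathbf U_j$ span a uniformly random $m$-dimensional subspace of the orthogonal complement of $\mathbf U_1,\dots,\mathbf U_{k-1}$. The quantity $\|\mathbf Z_jx_k\|_2^2$ is the squared length of the projection of the fixed vector $\Gamma'x_k$ onto this subspace. These quantities have a common mean. By concentration of random projections [22], each is within a factor $1\pm\kappa/3$ of that mean, except with probability $2e^{-\Omega(\kappa^2m)}=2e^{-\Omega(N)}$.

A union bound shows that, except with probability $O(N^2)e^{-\Omega(N)}$,

$$\|\mathbf Z_jx_k\|_2^2\le(1+\kappa)\|\mathbf Z_kx_k\|_2^2\qquad\text{for all }k\le N\text{ and }j\in\{0,k+1,\dots,N\}.$$

On this event, Lemma 7.1(c) and induction on $k$ show that the modified run equals the true run. The case $k=N$, $j=0$ then says that the test rejects. □

## 7.3 Final Proof of Theorem 3

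Suppose such an algorithm exists. Let $q$ be the conjugate exponent of $p$, and put $S\triangleq n^{1/2+1/q}=n^{3/2-1/p}$ and $N\triangleq\lceil n^c\rceil$. By the assumption on $c$, we can choose a rational number $i/j\in[1,3-2/p]$ close enough to $3-2/p$ that

$$7c+\frac32-\frac1p<\frac{i/j+2}4. \tag{7.3}$$

Let $n=n_0^j$, $m=n_0^i$ and $k=i+2j$. For the nuclear norm we can take $i=j=1$ and $k=3$. For large $n$ we have $N^3\le m\le S^2$ and $Nm=o(n^2)$. By grouping indices, we view a tensor in $(\mathbb R^{n_0})^{\otimes k}$ as a matrix $\mathbf T\in\mathbb R^{m\times n^2}$ acting on $n\times n$ matrices.

We first verify (7.1), using standard facts about Gaussian matrices [22].

- The Schatten-$p$ unit ball lies in the Frobenius unit ball, and an $n\times n$ Gaussian matrix has expected Schatten-$q$ norm $O(S)$. By Chevet's inequality and Gaussian concentration, a Gaussian matrix with $M$ rows has $\|\cdot\|_{\to2}$ norm $O(\sqrt M+S)$ with probability $1-o(1)$. So we may take $B=O(\sqrt NS)$.
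- Since $Nm=o(n^2)$, the least singular value of $\mathbf Z$ is at least $n/2$ with probability $1-o(1)$. The Schatten-$q$ norm is at least $n^{1/q-1/2}$ times the Frobenius norm. So we may take $b=S/2$.

Thus $N^5B^2/b=O(N^6S)$, and Main Lemma 2 applies with $\lambda=N^7S$ for large $n$.

Now set $\mu=3\lambda/2$. After grouping indices, the spike is a map $X\mapsto\mu\,(v^\top Xw)\,u$ with Euclidean unit vectors $u,v,w$. Its $\|\cdot\|_{\to2}$ norm is exactly $\mu$, while that of the noise is $O(S)$ with probability $1-o(1)$. So the spiked tensor has norm in $[\lambda,2\lambda]$ with probability $1-o(1)$.

The test therefore accepts the spiked tensor with probability at least $2/3-o(1)$, and accepts pure noise with probability $o(1)$. By (7.3), $\mu\le n_0^{k/4-\delta}$ for some fixed $\delta>0$. This contradicts Conjecture 2.5. □

# References

[1] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. *STOC*, 2017.

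[2] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[3] S. Arora, E. Berger, E. Hazan, G. Kindler, M. Safra. On non-approximability for quadratic programs. *FOCS*, 2005.

[4] N. Bansal. Constructive algorithms for discrepancy minimization. *FOCS*, 2010.

[5] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[6] V. Bhattiprolu, E. Lee, A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*, 2021.

[7] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[8] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

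[10] M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.

[11] A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.

[12] S. Gratton, Ph. Toint. Adaptive regularization minimization algorithms with nonsmooth norms. *IMA J. Numer. Anal.*, 2023.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.

[15] A. Montanari, E. Richard. A statistical model for tensor PCA. *NIPS*, 2014.

[16] A. Naor, O. Regev, T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing*, 2014.

[17] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

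[18] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

[19] Yu. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

[20] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.

[21] G. Pisier. *Introduction to Operator Space Theory*. Cambridge, 2003.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[23] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

[24] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[25] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

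# Appendix

## A Proof of Proposition 2.3

A bilinear form attains its maximum at extreme points of the unit ball. So in $\ell_1$, the operator norm of $\mathbf M$ is its largest entry in absolute value. In the group norm, it is the largest spectral norm of a block of $\mathbf M$. Both can be computed in polynomial time.

For $p\ge2$, call a finite sequence $(u_k)$ *admissible* in the following cases.

- In $\ell_p$: the vector $(\sum_ku_k^2)^{1/2}$, formed coordinatewise, has norm at most $1$.
- In Schatten-$p$: both $(\sum_ku_ku_k^\top)^{1/2}$ and $(\sum_ku_k^\top u_k)^{1/2}$ have norm at most $1$.

Write $\mathbf M[u,v]$ for the bilinear form of $\mathbf M$. Let $R(\mathbf M)$ be the supremum of $\sum_k\mathbf M[u_k,v_k]$ over pairs of admissible sequences. This is a norm, and $R(\mathbf M)\ge\|\mathbf M\|_{\rm op}$ because a single unit vector is admissible.

The objective is linear in the $2d\times2d$ PSD matrix $\sum_k(u_k,v_k)^{\otimes2}$. The constraints are convex in that matrix because $p/2\ge1$. Hence $R$ can be evaluated in polynomial time. It remains to show that $R(\mathbf M)\le\alpha\|\mathbf M\|_{\rm op}$, for then $\nu=R/\alpha$ is an efficient $\alpha$-proxy.

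**The $\ell_p$ norms.** Grothendieck's inequality (see [2]) states that, for Euclidean unit vectors $a_i,b_j$ and an absolute constant $K_G$,

$$\sum_{ij}\mathbf A_{ij}\langle a_i,b_j\rangle\le K_G\max_{s,t\in\{\pm1\}^d}s^\top\mathbf At.$$

Let $U_i=(u_{k,i})_k$ and $V_j=(v_{k,j})_k$. Applying the inequality to $\mathbf A_{ij}=\|U_i\|_2\mathbf M_{ij}\|V_j\|_2$ gives $\alpha=K_G$.

**The spectral norm.** The bound $R(\mathbf M)\le O(1)\|\mathbf M\|_{\rm op}$ is the noncommutative Grothendieck inequality of Pisier and Haagerup; see [16] for the real case.

**The Schatten-$p$ norms with $p<\infty$.** Let $g_k$ be independent standard Gaussians. The noncommutative Khintchine inequality [21] gives $\mathbb E\|\sum_kg_ku_k\|^2\le O(p)$ for every admissible sequence. By Cauchy–Schwarz,

$$\sum_k\mathbf M[u_k,v_k]=\mathbb E\,\mathbf M\Big[\sum_kg_ku_k,\sum_kg_kv_k\Big]\le O(p)\,\|\mathbf M\|_{\rm op}.\qquad\square$$

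## B Optimality of the Iteration Bound

Carmon *et al.* [9] prove the following in the Euclidean norm, in a dimension $k$ depending only on $D\sqrt L/\varepsilon^{3/2}$. Consider functions $F$ with $L$-Lipschitz Hessian and $F(0)-\inf F\le D$. Every randomized algorithm needs $\Omega(D\sqrt L/\varepsilon^{3/2})$ derivative queries in the worst case to find a point with $\|\nabla F\|_2\le2\varepsilon$ with probability at least $2/3$.

Let $\|\cdot\|$ be any norm whose dimension is large enough in terms of $k$. Dvoretzky's theorem [20], applied to the dual norm, gives a matrix $\mathbf Q\in\mathbb R^{k\times d}$ with

$$\tfrac12\|y\|_2\le\|\mathbf Q^\top y\|_*\le\|y\|_2\qquad\text{for all }y.$$

In particular $\|\mathbf Qx\|_2\le\|x\|$. So $f(x)\triangleq F(\mathbf Qx)$ satisfies (2.2) and $f(0)-\inf f\le D$. Each query to $f$ can be answered with one query to $F$, and $\|\nabla f(x)\|_*\le\varepsilon$ implies $\|\nabla F(\mathbf Qx)\|_2\le2\varepsilon$. The same lower bound therefore holds in $\|\cdot\|$. □
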